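# INVERSE THEOREMS FOR POSITIVE OPERATORS AND DENSITY ESTIMATORS WITH MEASURABLE KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonnegative kernels on $R^d$ which reproduce affine functions and are dominated by a constant multiple of $h^{-d}(1+|x-y|/h)^{-d-3}$. The kernels are merely measurable, and those belonging to different windows $h$ need not be related. For $0<\alpha<2$ and $1\le p\le\infty$ we determine when, for every such family, the order $h^\alpha$ of approximation in $L^p$ forces the same order of the second modulus of smoothness. This happens if and only if $d=1$, or $d=2$ and $\alpha\le 1+2/p$. The implication holds in every dimension if the covariance matrices of the kernels are proportional to a fixed matrix. For $\alpha<1$ and $p\le2$ it also holds in every dimension if the operators preserve integrals. As a consequence, on the line and in the plane, all density estimators built from such kernels with the window $n^{-1/(2\alpha+d)}$ attain the $L^1$-rate $n^{-\alpha/(2\alpha+d)}$ on exactly the same densities $f$. These are the densities whose second $L^1$-modulus is $O(\delta^\alpha)$ and for which $\int\sqrt f<\infty$.

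**1. Introduction.** The mean of a kernel estimator of a density $f$ is $Q_hf$, where $Q_h$ is an integral operator and $h$ is the window. Ciesielski [7] studied an estimator on the line whose kernel is made of B-splines and is not a convolution kernel. He proved that, for $0<\alpha<2$, the error $\|f-Q_hf\|_1$ is $O(h^\alpha)$ exactly when the second modulus of smoothness of $f$ is, and from this he identified the densities estimated at a given rate. His direct theorem needs only the positivity and the size of the kernel and the reproduction of linear functions. His inverse theorem needs nested spline spaces and a Bernstein inequality. This asymmetry is typical. The inverse theorems for this range of $\alpha$ known to us depend on the smoothness of the approximating functions (cf. [2], [10], [16]), or on a convolution or wavelet structure (cf. [19], [14], [3]).

In this paper we ask whether the hypotheses of the direct theorem already imply the inverse one. For the kernels of Definition 2.1 the answer depends on the dimension (Theorem 6.3). It is positive on the line, it is positive in the plane exactly for $\alpha\le1+2/p$, and for $d\ge3$ it is negative for all $\alpha\in(0,2)$ and all $p$. Section 5 also gives additional conditions under which the inverse theorem holds in every dimension. The statistical consequences are drawn in Section 7.

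The place of the Bernstein inequality is taken by elliptic regularity. A function which is nearly fixed by the operators at all scales turns out to be close to a solution of a uniformly elliptic equation in nondivergence form. Conversely, each such solution is fixed by some family of operators. We use the covering argument of Krylov and Safonov [15], one-step growth estimates of the kind used for nonlocal equations in [20] and [6], and the perturbation method of [5]. Regularity for a single averaging operator bounded below by a uniform kernel is proved in [1]. Here no pointwise lower bound is assumed, so one operator may fix very rough functions, and all scales have to be used together.

**2. The regular kernels and the direct approximation theorem.** We write $B(x,r)$ for an open ball, $B_r=B(0,r)$, and $|A|$ for the Lebesgue measure of $A$. Put
$$H=\{1,\tfrac12,\tfrac14,\dots\},\qquad W(x)=(1+|x|)^{-d-3},\qquad W_h(x)=h^{-d}W(x/h).$$

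DEFINITION 2.1. A Borel function $Q$ on $R^d\times R^d$ is *$(h,\Lambda)$-regular* if, for all $x$ and $y$,
$$0\le Q(x,y)\le\Lambda W_h(x-y),\tag{2.2}$$
$$\int Q(x,y)\,dy=1,\qquad\int Q(x,y)(y-x)\,dy=0.\tag{2.3}$$
We put $Qf(x)=\int Q(x,y)f(y)\,dy$. A family $(Q_h)_{h\in H}$ is *regular* if each $Q_h$ is $(h,\Lambda)$-regular with the same $\Lambda$. It is *conservative* if, in addition, $\int Q_h(x,y)\,dx=1$ for almost all $y$. It has *fixed shape* if all the matrices
$$\Sigma_h(x)=h^{-2}\int Q_h(x,y)(y-x)(y-x)^Tdy$$
are scalar multiples of one positive definite matrix $\Sigma_0$. The scalars may depend on $x$ and $h$.

On the line every regular family has fixed shape. The spline kernels of order $r\ge2$ in [7] are regular and conservative. For $\delta\in H$ and $x\in R^d$, the kernels $\delta^dQ_{\delta h}(x+\delta y,x+\delta z)$ form a regular family with the same $\Lambda$ and the same additional properties. The passage to this family and to the function $f(x+\delta\,\cdot)$ is called *rescaling*.

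In Sections 2–5 the constants $c,C$ depend only on $d$, $\Lambda$, the exponents involved and, where it occurs, $\Sigma_0$. Further dependence is shown by an index. If $\mathcal M$ is the Hardy–Littlewood maximal operator, then
$$W_h*|g|\le C\mathcal Mg,\qquad W_h(x-y)\le C_r h^3W(y)\quad\text{for }|x|\le4,\ |x-y|\ge r.\tag{2.4}$$

LEMMA 2.5. *There are $\lambda,\theta\in(0,1)$, depending on $d$ and $\Lambda$ only, such that every regular family has the following properties:*

1° *$\lambda I\le\Sigma_h(x)\le\lambda^{-1}I$.*

2° *For each $r\in(0,1]$ there is $h\in H\cap[\theta r,r]$ such that $Q_h1_A\ge\theta$ on $B$ whenever $B$ is a ball of radius $r$, $A\subset B$ and $|A|\ge(1-\theta)|B|$.*

Proof. Let $Y$ have the density $z\mapsto h^dQ_h(x,x+hz)$, which is at most $\Lambda W$. Let $Z=Y\cdot e$ with $|e|=1$. Then $EZ=0$, $E|Y|^2\le C$ and $\Pr\{|Z|\le s\}\le Cs$. Hence $E|Z|\ge4a$ for a constant $a\in(0,1)$, and 1° follows.

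Moreover,
$$2a\le EZ^+\le a+(EZ^2)^{1/2}\Pr\{Z\ge a\}^{1/2}.$$
Thus there are constants $b>0$ and $M\ge1$ such that the event $\{Z\ge a,\ |Y|\le M\}$ has probability at least $2b$.

Let $h$ be the largest element of $H$ not exceeding $ar/M^2$. Let $x\in B$ be at distance $s$ from the centre of $B$, and let $e$ point from $x$ to the centre ($e$ is arbitrary if $s=0$). On the above event, the squared distance of $x+hY$ from the centre is at most $s^2-2sah+M^2h^2$. This is convex in $s$ and is less than $r^2$ at $s=0$ and at $s=r$. Hence $Q_h1_B(x)\ge2b$. On the other hand, $Q_h1_{B\setminus A}\le\Lambda h^{-d}\theta|B|\le C\theta$. It remains to take $\theta$ small.

Put $\Delta_z^2f(x)=f(x+z)-2f(x)+f(x-z)$ and
$$\omega_{2,p}(f;\delta)=\sup_{|z|\le\delta}\|\Delta_z^2f\|_p.$$
For $m=0,1$ and $\int|f|W<\infty$ we define the *oscillations*
$$\Omega_m(f;x,r)=\min_{\deg P\le m}\int|f(y)-P(y)|\,W_r(x-y)\,dy,$$
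the minimum being taken over polynomials. The direct theorem is proved in the usual way.

THEOREM 2.6. *Let $Q$ be $(h,\Lambda)$-regular, $1\le p\le\infty$ and $f\in L^p(R^d)$. Then*
$$\|f-Qf\|_p+\|\Omega_1(f;\cdot,h)\|_p\le C\omega_{2,p}(f;h).$$

Proof. By the equivalence of the modulus and the K-functional [13], there is a smooth $g$ with $\|f-g\|_p+h^2\|D^2g\|_p\le C\omega_{2,p}(f;h)$. Put
$$G(x)=\int|f(x+z)-g(x)-\nabla g(x)\cdot z|\,W_h(z)\,dz.$$
Since $\int|z|^2W<\infty$, Taylor's formula gives $\|G\|_p\le C\|f-g\|_p+Ch^2\|D^2g\|_p$. Finally, $\Omega_1(f;\cdot,h)\le G$, and $|f-Qf|\le|f-g|+\Lambda G$ by (2.2) and (2.3).

**3. The decay of oscillations.** In this section $(Q_h)$ is a regular family and $e_h=|f-Q_hf|$. Sums over $h$ always run through $H$.

LEMMA 3.1. *There is $\varepsilon\in(0,1)$, depending on $d$ and $\Lambda$ only, with the following property. Let $B$ be a ball of radius $r\le1$, and let $T>0$. Let $w\ge0$ be measurable on $R^d$, with $w\ge T$ on at least half of $B$. Suppose that $N\subset B$, $|N|\le\varepsilon|B|$, and*
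$$Q_hw\le w+\varepsilon T\quad\text{on }B\setminus N\text{ for all }h\in H,\ h\le r.$$
*Then $w\ge\varepsilon T$ on $B\setminus N$.*

Proof. Fix an integer $n\ge4\cdot5^d/\theta$ and put
$$\varepsilon=\min\{(\theta/2)^{n+1},5^{-d}\theta/4\},\qquad T_i=(\theta/2)^iT,\qquad A_i=\{x\in B:w(x)\ge T_i\}.$$
Suppose that $i\le n$ and that $A_i$ occupies at least the proportion $1-\theta$ of a ball $B'\subset B$. By Lemma 2.5,
$$w\ge\theta T_i-\varepsilon T\ge T_{i+1}\quad\text{on }B'\setminus N.\tag{3.2}$$
If $B'=B$ is possible for some $i\le n$, the lemma follows.

Suppose it is not, and let $i\le n$. Every density point of $A_i$ in $B$ lies in a ball $B'\subset B$ in which the proportion of $A_i$ is exactly $1-\theta$. Indeed, a small ball around the point can be enlarged continuously to $B$. By Vitali's lemma, there are disjoint balls of this kind with total measure at least $5^{-d}|A_i|\ge5^{-d}|B|/2$. Now (3.2) gives
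$$|A_{i+1}\setminus A_i|\ge5^{-d}\theta|B|/2-|N|\ge5^{-d}\theta|B|/4.$$
The sum over $i=0,\dots,n$ exceeds $|B|$, which is impossible.

PROPOSITION 3.3. *There is $t\in H$, $t<1$, depending on $d$ and $\Lambda$ only, such that for $\int|f|W<\infty$, $x\in R^d$ and $r\in H$,*
$$\Omega_0(f;x,tr)\le\tfrac12\Omega_0(f;x,r)+Cr^{-d}\int_{B(x,r)}\sum_{h\le r}e_h.$$

Proof. By rescaling we may take $x=0$ and $r=1$. Subtracting a constant and normalizing, we may assume $\int|f|W=\Omega_0(f;0,1)=1$. Put $e=1_{B_1}\sum_he_h$ and $\eta=\int e$. We may assume that $\eta$ is finite.

On $B_1$ we have $|Q_1f|\le A:=2^{d+3}\Lambda$, and so $|f|\le A+e$. Let $F=\max(-A,\min(f,A))$. Then $|f-F|\le e$ on $B_1$, and $|f-F|\le|f|$ elsewhere. By (2.4),
$$|F-Q_hF|\le C\mathcal Me+Ch^3\quad\text{a.e. on }B_{1/2}.\tag{3.4}$$

We construct radii $r_i$ and nested intervals $J_i$ of lengths $L_i=2A(1-\varepsilon/2)^i$ such that
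$$Z_i=\{x\in B_{r_i}:F(x)\notin J_i\}\quad\text{satisfies}\quad|Z_i|\le C_i\eta.\tag{3.5}$$
The numbers $r_i$ and $C_i$ will depend only on $i,d,\Lambda$. We start with $r_0=1/2$ and $J_0=[-A,A]$.

Suppose that $J_i=[m,m+2T]$ has been found. Let $r=r_{i+1}\le r_i/2$, to be fixed below. Replacing $F$ and $J_i$ by their negatives if necessary, we may assume that $F\ge m+T$ on at least half of $B_r$. Put $w=(F-m)^+$. The function $(F-m)^-$ is at most $2A$ and vanishes on $B_{r_i}\setminus Z_i$. Therefore (2.4) and (3.4) give, for $h\le r$,
$$Q_hw\le w+C\mathcal Me+C\mathcal M1_{Z_i}+C_i'r^3\quad\text{a.e. on }B_r.$$
Fix $r$ so that $C_i'r^3\le\varepsilon T/2$. Let $N$ consist of the exceptional null set and of the points of $B_r$ where the two maximal terms together exceed $\varepsilon T/2$. By the weak type inequality for $\mathcal M$, we have $|N|\le C_i''\eta$.

Take $J_{i+1}=[m+\varepsilon T,m+2T]$. If $|N|\le\varepsilon|B_r|$, then Lemma 3.1 gives $Z_{i+1}\subset Z_i\cup N$. Otherwise $|Z_{i+1}|\le|B_r|\le|N|/\varepsilon$. In both cases (3.5) holds for $i+1$.

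For $m\in J_i$ and $t\le1$ we now integrate $|f-m|W_t$ separately over $B_{r_i}$ and over its complement. This gives
$$\Omega_0(f;0,t)\le L_i\int W+C_it^{-d}\eta+C_it^3.$$
Choose $i$, then $t$, and then $\eta_0>0$, so that the right-hand side is at most $1/2$ for $\eta\le\eta_0$. For $\eta>\eta_0$ we use the trivial bound $\Omega_0(f;0,t)\le t^{-d}\le t^{-d}\eta/\eta_0$. The proposition follows.

**4. The limit functions.** A polynomial $P$ *touches $u$ from above* at $x_0$ if $P\ge u$ near $x_0$ and $P(x_0)=u(x_0)$. Touching from below is defined similarly. Let $\mathcal A_\lambda$ be the set of symmetric matrices $\Sigma$ with $\lambda I\le\Sigma\le\lambda^{-1}I$.

DEFINITION 4.1. A continuous function $u$ on an open set $U$ belongs to $S_\lambda(U)$ if the following holds. Whenever a polynomial $P$ of degree at most 2 touches $u$ from above (from below), there is $\Sigma\in\mathcal A_\lambda$ with $\operatorname{tr}(\Sigma D^2P)\ge0$ (respectively $\le0$).

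This is the Pucci class of [5]. It is preserved by multiplication by real numbers and by addition of affine functions. We need three known facts, in which the constants depend on $d$ and $\lambda$ only (see [5], Proposition 2.9, Proposition 4.10 and Theorem 4.8).

(S1) The class is closed under locally uniform convergence.

(S2) There is $\gamma_0\in(0,1)$ such that $\|u\|_{C^{\gamma_0}(B_1)}\le C\sup_{B_3}|u|$ for $u\in S_\lambda(B_3)$.

(S3) There is $\Lambda_0>1$ such that $u(x)\le\Lambda_0|B_h|^{-1}\int_{B(x,h)}u^+$ for $u\in S_\lambda(B(x,h))$.

PROPOSITION 4.2. *Let $1\le p\le\infty$ and $\sigma>0$. Let $(Q_h^k)$, $k=1,2,\dots$, be regular families with a common $\Lambda$. Suppose that*
$$\int|f_k|W\le1,\qquad\sum_hh^{-\sigma}\|f_k-Q_h^kf_k\|_{L^p(B_4)}\to0.$$
*Then a subsequence of $(f_k)$ converges in $L^p(B_3)$ to a function $u\in S_\lambda(B_3)$ with $|u|\le C$. If all the families have the fixed shape $\Sigma_0$, then $u$ is smooth and $\operatorname{tr}(\Sigma_0D^2u)=0$.*

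Proof. We may assume that the above sums are at most 1. Put $D_j^k(x)=\Omega_0(f_k;x,t^j)$ for $|x|\le3$. Then $D_0^k\le C$, and Proposition 3.3 gives
$$\|D_{j+1}^k\|_{L^p(B_3)}\le\tfrac12\|D_j^k\|_{L^p(B_3)}+Ct^{j\sigma}.$$
For fixed $j$, the last term in Proposition 3.3 tends to zero uniformly in $|x|\le3$ as $k\to\infty$. Thus, with some $a<1$,
$$\|D_j^k\|_{L^p(B_3)}\le Ca^j,\qquad\limsup_{k\to\infty}\ \sup_{|x|\le3}D_j^k(x)\le C2^{-j}.\tag{4.3}$$

Let $\psi$ be a smooth density supported in $B_1$, and let $\psi_j=t^{-jd}\psi(\cdot/t^j)$. Both $\psi_j$ and $\psi_{j+1}$ have integral 1 and are at most $CW_{t^j}$. Hence
$$|\psi_j*f_k-\psi_{j+1}*f_k|\le CD_j^k.$$
By the Arzelà–Ascoli theorem we may assume that $\psi_j*f_k\to u_j$ uniformly on $B_3$ for every $j$. By the second part of (4.3), the $u_j$ converge uniformly to a continuous $u$ with $|u|\le C$. By the first part and Lebesgue's differentiation theorem, $\|f_k-\psi_j*f_k\|_{L^p(B_3)}\le Ca^j$ for all $k$. Therefore $f_k\to u$ in $L^p(B_3)$. We may also assume that $f_k\to u$ and $f_k-Q_h^kf_k\to0$ a.e. on $B_3$ for all $h\in H$.

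Let a polynomial $P$ of degree at most 2 touch $u$ from above at $x_0$, with $P\ge u$ on $B(x_0,2r)\subset B_3$. Let $s$ be the supremum of $\operatorname{tr}(\Sigma_h^k(x)D^2P)$ over all $k,h,x$. By (2.2) and (2.3),
$$Q_h^kf_k\le P+\tfrac12sh^2+\Lambda W_h*(f_k-P)^+.$$
Consider the convolution on $B(x_0,r)$, with $h$ fixed. The part coming from $B(x_0,2r)$ tends to zero as $k\to\infty$. By (2.4), the remaining part is at most $C_{r,P}h^3$. Consequently
$$u\le P+\tfrac12sh^2+C_{r,P}h^3$$
a.e. on $B(x_0,r)$, and by continuity at $x_0$. Letting $h\to0$, we obtain $s\ge0$.

The same argument applies to $-u$, so $u\in S_\lambda(B_3)$ by Lemma 2.5. In the case of fixed shape, it shows that $u$ is a viscosity solution of $\operatorname{tr}(\Sigma_0D^2u)=0$. Such a function is harmonic after a linear change of variables.

For smooth functions the next estimate is classical (cf. [17]). We include the reduction to that case. For approximation of viscosity solutions in general see [12].

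LEMMA 4.4. *Let $d=2$. There are $q>2$ and $C$, depending on $\lambda$ only, such that $\|u\|_{W^{2,q}(B_1)}\le C$ for all $u\in S_\lambda(B_3)$ with $|u|\le1$.*

Proof. For small $s>0$ and $|x|\le2$ put
$$u^s(x)=\sup_{y\in B_3}\Big(u(y)-\frac{|x-y|^2}{2s}\Big),\qquad u_s=-(-u)^s.$$
These Lipschitz functions tend to $u$ uniformly on $B_2$ as $s\to0$. With $K=2/s$, their distributional Laplacians satisfy $\Delta u^s\ge-K$ and $\Delta u_s\le K$. If a polynomial touches $u^s$ from above, then a translate of it, plus a constant, touches $u$ from above. The same holds for $u_s$ from below.

Put $\tau=s+\sup_{B_2}(u^s-u_s)$, $\phi=u^s-\tau$ and $\psi=u_s+\tau$, so that $\phi<u<\psi$. Let $v$ minimize the convex functional
$$\int_{B_2}\Big(\tfrac12|\nabla v|^2+K(\phi-v)^++K(v-\psi)^+\Big)$$
over $\phi+W_0^{1,2}(B_2)$. The Euler condition gives $|\Delta v|\le K$. More precisely, $\Delta v$ equals $-K$, $0$, $K$ a.e. on the sets $\{v<\phi\}$, $\{\phi<v<\psi\}$, $\{v>\psi\}$, respectively. It is nonpositive a.e. on $\{v=\phi\}$ and nonnegative a.e. on $\{v=\psi\}$. Testing $\Delta(\phi-v)$ with $(\phi-v)^+$ shows that $v\ge\phi$, and similarly $v\le\psi$. Thus $v\to u$ uniformly as $s\to0$.

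Since $\Delta v$ is bounded, $v$ lies in $W^{2,m}_{\rm loc}$ for all finite $m$, and it has a second order Taylor expansion at almost every point. At such a point of $\{v=\phi\}$, the Taylor polynomial plus an arbitrarily small positive quadratic term touches $\phi$ from above. Hence a.e. on this set $\operatorname{tr}(\Sigma D^2v)\ge0$ for some $\Sigma\in\mathcal A_\lambda$, while $\operatorname{tr}D^2v\le0$. A convex combination $\Sigma'$ of $\Sigma$ and $I$ then satisfies $\operatorname{tr}(\Sigma'D^2v)=0$. The set $\{v=\psi\}$ is treated symmetrically, and elsewhere we take $\Sigma'=I$.

It follows that a.e. the two eigenvalues of $D^2v$ either vanish or have opposite signs, with ratio of absolute values at most $\lambda^{-2}$. Thus
$$|D^2v|^2\le-2\lambda^{-2}\det D^2v.$$
Let $\zeta$ be a smooth cutoff function supported in $B_2$. Integration by parts in $\int\zeta^4\det D^2v$ and the Schwarz inequality give, for every constant vector $b$,
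$$\int\zeta^4|D^2v|^2\le C\int\zeta^2|\nabla\zeta|^2|\nabla v-b|^2.\tag{4.5}$$
Another integration by parts gives $\int\zeta^2|\nabla v|^2\le C_\zeta(1+\|\zeta^2D^2v\|_2)$. Together with (4.5) for $b=0$, this bounds $v$ in $W^{2,2}(B_{3/2})$ independently of $s$.

On small balls $B$, (4.5) and the Sobolev–Poincaré inequality give
$$\Big(|B|^{-1}\int_B|D^2v|^2\Big)^{1/2}\le C|B|^{-1}\int_{2B}|D^2v|.$$
By Gehring's lemma ([11], Chapter V), this reverse Hölder inequality raises the local exponent of integrability to some $q>2$, with a uniform bound. Letting $s\to0$ completes the proof.

From now on $\gamma$ denotes an exponent given by any one of the following cases:

(a) $\gamma=2$, if the family has fixed shape, in particular if $d=1$;

(b) $\gamma=\min\{2,\ 2-2/q+2/p\}$, if $d=2$, with $q$ from Lemma 4.4;

(c) $\gamma$ is any number in $(0,1)$, if the family is conservative and $p\le2$;

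(d) $\gamma=\gamma_0$ from (S2), for an arbitrary regular family.

In case (c) we use the local coercivity theorem of Chaker and Silvestre [6]. Let $0<\gamma<1$ and $c_1,c_2>0$. Let $K\ge0$ be a kernel such that, for every ball $B$ and every $x\in B$,
$$|\{y\in B:K(x,y)\ge c_1|x-y|^{-d-2\gamma}\}|\ge c_2|B|.\tag{4.6}$$
Then, with $C$ depending only on $d,\gamma,c_1,c_2$,
$$\iint_{B_1\times B_1}\frac{|u(x)-u(y)|^2}{|x-y|^{d+2\gamma}}\le C\iint_{B_2\times B_2}|u(x)-u(y)|^2K(x,y).\tag{4.7}$$

PROPOSITION 4.8. *Suppose that all the families in Proposition 4.2 fall under the same one of the cases* (a)–(d), *with a common $\Sigma_0$ in case* (a). *Then the limit $u$ satisfies*
$$\|\Delta_z^2u\|_{L^p(B_{1/2})}\le C_0|z|^\gamma\quad\text{for }|z|\le\tfrac14,$$
*where $C_0$ does not depend on the sequences $(f_k)$ and $(Q_h^k)$.*

Proof. Case (a) follows from the interior estimates for harmonic functions, and case (d) from (S2). In case (b), Lemma 4.4 bounds the $L^q$-norm of $\Delta_z^2u$ by $C|z|^2$. By Morrey's embedding it bounds the $L^\infty$-norm by $C|z|^{2-2/q}$. Hölder's inequality gives the result for all $p$.

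Consider case (c), and extend $u$ by zero outside $B_3$. We may assume that $Q_h^k\to Q_h$ weakly\* in $L^\infty(R^{2d})$ for each $h$. By the domination (2.2), the limit family is regular and conservative after a change on a null set. Write
$$Q_h^ku-u=Q_h^k(u-f_k)+(Q_h^kf_k-f_k)+(f_k-u).$$
Using (2.4) and passing to the limit, we get $|Q_hu-u|\le Ch^3$ a.e. on $B_{5/2}$.

Let $\zeta\ge0$ be smooth, supported in $B_{5/2}$ and equal to 1 on $B_2$. Put
$$I_h=\iint\zeta^2(x)\,(u(y)-u(x))^2\,Q_h(x,y)\,dx\,dy.$$
Expanding the square, we obtain
$$I_h=\iint\zeta^2(x)(u^2(y)-u^2(x))Q_h+O(h^3).$$
Since the family is conservative, $\iint(\zeta^2(y)u^2(y)-\zeta^2(x)u^2(x))Q_h=0$. Subtracting this gives
$$I_h=\iint(\zeta^2(x)-\zeta^2(y))(u^2(y)-u^2(x))Q_h+\int u^2(\zeta^2-Q_h\zeta^2)+O(h^3).$$
The single integral is $O(h^2)$ by (2.2) and (2.3). In the double integral we use the boundedness of $u$, the inequality
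$$|\zeta^2(x)-\zeta^2(y)|\le2\zeta(x)|\zeta(x)-\zeta(y)|+|\zeta(x)-\zeta(y)|^2,$$
and the bound $\iint|\zeta(x)-\zeta(y)|^2Q_h\le Ch^2$. We get $I_h\le Ch\sqrt{I_h}+Ch^2$, and so $I_h\le Ch^2$.

Now take $K=1+\sum_hh^{-2\gamma}Q_h$. Since $\gamma<1$, the right-hand side of (4.7) is at most $C$. It remains to check (4.6).

For balls of radius $r>1$, the term 1 suffices. For $r\le1$ take $h$ from Lemma 2.5, 2°. The set $\{y\in B:Q_h(x,y)\ge\theta/|B|\}$ has measure at least $\theta|B|$, since otherwise its complement in $B$ would violate 2°. After removal of the ball of measure $\theta|B|/2$ centred at $x$, this set gives (4.6).

Thus the $W^{\gamma,2}(B_1)$-norm of $u$ is at most $C$. This implies the required estimate for $p=2$, and hence for $p\le2$.

**5. The inverse approximation theorem.** We now pass from the limit functions to arbitrary functions. Throughout this section $(Q_h)$ is regular, $1\le p\le\infty$, and $\gamma$ is given by one of (a)–(d).

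LEMMA 5.1. *For $\sigma>0$ and $0<\tau\le1/4$ there is $C_\tau$, independent of the particular family, such that whenever $\int|f|W<\infty$,*
$$\sup_{|z|\le\tau}\|\Delta_z^2f\|_{L^p(B_{1/2})}\le2C_0\tau^\gamma\,\Omega_1(f;0,1)+C_\tau\sum_hh^{-\sigma}\|f-Q_hf\|_{L^p(B_4)}.$$

Proof. Otherwise, for each $k$ there are a family $(Q_h^k)$ of the kind considered and a function $f_k$ for which the inequality fails with $C_\tau=k$. Both sides are homogeneous, and they do not change when an affine function is added to $f_k$. We may therefore assume that $\int|f_k|W=\Omega_1(f_k;0,1)$ and that the right-hand side equals $2C_0\tau^\gamma$.

The hypotheses of Proposition 4.2 then hold. Since a subsequence converges in $L^p(B_3)$, its limit satisfies
$$\sup_{|z|\le\tau}\|\Delta_z^2u\|_{L^p(B_{1/2})}\ge2C_0\tau^\gamma.$$
This contradicts Proposition 4.8.

THEOREM 5.2. *Let $\gamma$ be given by one of* (a)–(d), *and let $0<\sigma<\rho<\gamma$. Then for $f\in L^p(R^d)$ and $0<\delta\le1$,*
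$$\omega_{2,p}(f;\delta)\le C\Big(\delta^\rho\|f\|_p+\sum_{h\in H}\min\{(\delta/h)^\sigma,(\delta/h)^\rho\}\,\|f-Q_hf\|_p\Big).\tag{5.3}$$

Proof. Let $r\in H$. Apply Lemma 5.1 to $f(x+r\,\cdot)$ and the rescaled family, and for each fixed $z$ take the $L^p$-norm in $x$. Fubini's theorem, Minkowski's inequality and Theorem 2.6 give
$$\omega_{2,p}(f;\tau r)\le C_1\tau^\gamma\omega_{2,p}(f;r)+C_\tau\sum_{h\le r}(r/h)^\sigma\|f-Q_hf\|_p,$$
where $C_1$ does not depend on $\tau$. Fix $\tau\in H$, $\tau\le1/4$, with $C_1\tau^\gamma\le\tau^\rho/2$. For $\delta=\tau^m$, iteration yields
$$\omega_{2,p}(f;\delta)\le4\delta^\rho\|f\|_p+C\sum_{i=0}^{m-1}2^{i-m}\sum_{h\le\tau^i}(\delta/\tau^i)^\rho(\tau^i/h)^\sigma\|f-Q_hf\|_p.$$
The function $r\mapsto(\delta/r)^\rho(r/h)^\sigma$ is decreasing. Here $\tau^i\ge\max(\delta,h)$, and the value of the function at $\max(\delta,h)$ is the minimum in (5.3). This proves (5.3) for $\delta=\tau^m$. The general case follows from the monotonicity of the modulus.

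COROLLARY 5.4. *Let $\gamma$ be given by one of* (a)–(d), *let $0<\alpha<\gamma$, and let $f\in L^p(R^d)$. Then*
$$\|f-Q_hf\|_p=O(h^\alpha)\quad\text{as }h\to0,\ h\in H,\tag{5.5}$$
*holds if and only if*
$$\omega_{2,p}(f;\delta)=O(\delta^\alpha)\quad\text{as }\delta\to0.\tag{5.6}$$

Proof. Use Theorem 2.6, and Theorem 5.2 with $\sigma<\alpha<\rho$.

**6. The exact range of the inverse theorem.** We first show that Pucci functions are fixed by suitable regular kernels. A related converse, which derives ellipticity from the Harnack inequality, is due to Caffarelli [4].

LEMMA 6.1. *Let $u\in S_\lambda(R^d)$ be smooth outside a compact subset of $B_r$. Then there are a continuous density $f$ with compact support, and $(h,\Lambda)$-regular kernels $Q_h$ for $0<h\le1$, such that:*

1° *$f=c_1u+c_2$ on $B_r$, with $c_1>0$;*

2° *$Q_h(x,y)=0$ for $|x-y|>h$;*

3° *$\|f-Q_hf\|_p=O(h^2)$ for every $p\in[1,\infty]$.*

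Proof. Let $\chi\ge0$ be smooth, compactly supported and equal to 1 on $B_{r+3}$. Choose $c_1>0$ and $c_2$ so that $f=\chi\cdot(c_1u+c_2)$ is a density. For $|x|>r+1$ let $Q_h(x,\cdot)$ be the uniform density on $B(x,h)$. The error at these points is at most $Ch^2$, and it vanishes outside a fixed ball.

Let $|x|\le r+1$ and $B=B(x,h)$. Denote by $\mathcal K$ the set of densities $g$ on $B$ with $g\le\Lambda_0/|B|$. It is convex and weakly compact in $L^2(B)$. We claim that some $g\in\mathcal K$ satisfies
$$\int g(y)(y-x)\,dy=0,\qquad\int g(y)(f(y)-f(x))\,dy=0.$$
If not, separation in $R^{d+1}$ gives a function $w(y)=a(f(y)-f(x))+b\cdot(y-x)$ with $\int gw<0$ for all $g\in\mathcal K$. Choose a number $m$ and a set $A\subset B$ of measure $|B|/\Lambda_0$ such that $w\ge m$ on $A$ and $w\le m$ on $B\setminus A$. For $g=1_A/|A|$, property (S3) applied to $w-m$ gives
$$\int gw=m+\Lambda_0|B|^{-1}\int_B(w-m)^+\ge w(x)=0.$$
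This contradiction proves the claim.

Take $Q_h(x,\cdot)=g$, so that $Q_hf(x)=f(x)$. After translation to $B_h$, the sets of suitable $g$ are nonempty, have a closed graph as functions of $x$, and lie in one weakly compact metrizable set. The measurable selection theorem therefore allows a Borel choice of $g$. Upper limits of averages over small balls then give a jointly Borel version of the kernel.

Safonov [18] found solutions in $R^3$ with an arbitrarily small Hölder exponent at one point. We need roughness on a set large enough to be visible in $L^1$. It is produced by superposing oscillations in one direction at a time, as in the method of laminates (cf. [8]).

LEMMA 6.2. *Let $d\ge3$ and $\beta>0$. There are $\lambda>0$, a function $u\in S_\lambda(R^d)$ which is a polynomial outside $[0,1]^d$, and nonzero vectors $z_n\to0$ such that*
$$\|\Delta_{z_n}^2u\|_{L^1([0,1]^d)}\ge|z_n|^\beta/64.$$

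Proof. We first describe one step of the construction. Let $x,y,z$ denote the first three coordinates, taken in some order. Fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ and compact supports in $(0,1)^d$. We require that $\chi_2=1$ on $[\frac14,\frac34]^d$ and that $\chi_1=1$ near the support of $\chi_2$. Fix also a smooth 1-periodic function $\kappa$ with values in $[0,1]$, which equals 1 on $[-\frac18,\frac18]$ and vanishes outside $[-\frac16,\frac16]$ modulo 1. For a positive multiple $m$ of 4 put
$$\phi=-a\chi_1\cos(2\pi mz)+b\chi_2\,\kappa(mz)\cos(2\pi mx).$$

Choose $0<a\le2^{-9}$ with $a(\|D^2\chi_1\|_\infty+\|D^2\chi_2\|_\infty)\le\frac12$. Then choose $0<b\le a$ so that the second $z$-derivative of the second term is at most $am^2$ in absolute value, for every $m$. There is $C_1\ge1$, independent of $m$, such that $\|D^2\phi\|\le C_1m^2$ in the operator norm.

Divide the unit cube into open cubes of side $s=1/(8m)$. *Select* those which lie in $[\frac14,\frac34]^d$ and on which both $mx$ and $mz$ belong to $(0,\frac18)$ modulo 1. Their total measure is $\mu=2^{-d-6}$. Direct differentiation shows that:

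1° $|\phi_{yy}|\le\frac12$ everywhere;

2° $|\phi_{xx}|\le\frac12$ off the support of the second term;

3° $\phi_{zz}\ge(2\pi^2-1)am^2\ge2bm^2$ on that support, which contains the selected cubes;

4° $\phi_{xx}\le-2bm^2$ on the selected cubes.

Put $M=2C_1/b$ and $K=bm^2$, and take $m$ so large that $K\ge M$. Suppose that a smooth function $v$ satisfies
$$v_{xx}\ge1,\qquad v_{yy}\le-1,\qquad\|D^2v\|\le M$$
on the unit cube. Then $\|D^2(v+\phi)\|\le M+C_1m^2\le MK$ there. At each point of the cube, $(v+\phi)_{yy}\le-\frac12$, and either $(v+\phi)_{xx}\ge\frac12$ or $(v+\phi)_{zz}\ge K$. On the selected cubes, $(v+\phi)_{zz}\ge K$ and $(v+\phi)_{xx}\le-K$. Hence on those cubes $(v+\phi)/K$ satisfies the assumptions made on $v$, with $(x,y,z)$ replaced by $(z,x,y)$.

We now iterate. Let $v_0=(x_1^2-x_2^2)/2$, and let the unit cube be the only cube of generation 0. To obtain $v_{n+1}$ from $v_n$, add on each cube $X_0+(0,s^n)^d$ of generation $n$ the function
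$$K^ns^{2n}\phi\big((X-X_0)/s^n\big),$$
with the current order of the coordinates. The selected subcubes form generation $n+1$. Since $Ks^2=b/64$, the functions $v_n$ converge uniformly to some $u$, and
$$\|u-v_n\|_\infty\le4a(b/64)^n.$$

Fix $n\ge1$ and a point of the open unit cube. Let $j<n$ be the last generation with a cube containing this point. There $D^2v_n$ has norm at most $MK^{j+1}$. It has one eigenvalue at least $K^j/2$ and another at most $-K^j/2$. Hence $\operatorname{tr}(\Sigma D^2v_n)=0$ for $\Sigma=I+\xi ee^T$, where $e$ is a unit eigenvector for one of these two eigenvalues and $0\le\xi\le2dMK$. Outside the open unit cube we take $\Sigma=I$. Thus $v_n\in S_\lambda(R^d)$ with $\lambda=(1+2dMK)^{-1}$. By (S1), $u\in S_\lambda(R^d)$.

On all cubes of generation $n$, the second derivative of $v_n$ is at least $K^n$ in the same coordinate direction. Let $z_n$ have this direction and length $s^n/4$. On half of each such cube,
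$$\Delta_{z_n}^2u\ge\Big(\frac1{16}-16a\Big)(b/64)^n\ge\frac1{32}(b/64)^n.$$
These cubes have total measure $\mu^n$. So the $L^1$-norm in question is at least $(\mu b/64)^n/64$. As $\mu$ and $b$ do not depend on $m$, we may take $m$ so large that $s^\beta\le\mu b/64$. The lemma follows.

We arrive at the main result of the paper.

THEOREM 6.3. *Let $d\ge1$, $1\le p\le\infty$ and $0<\alpha<2$. The conditions* (5.5) *and* (5.6) *are equivalent for every regular family on $R^d$ and every $f\in L^p(R^d)$ if and only if*
$$d=1,\qquad\text{or}\qquad d=2\ \text{ and }\ \alpha\le1+2/p.$$
*In all other cases there are a regular family, with $Q_h(x,y)=0$ for $|x-y|>h$, and a continuous density $f$ with compact support, such that $\|f-Q_hf\|_p=O(h^2)$ while* (5.6) *fails.*

Proof. Sufficiency follows from Corollary 5.4 in cases (a) and (b), because $2-2/q>1$.

Let $d\ge3$. Apply Lemma 6.2 with $\beta<\alpha$, and then Lemma 6.1 with a large $r$. The resulting density violates (5.6) for $p=1$. Since its support is compact, it violates (5.6) for every $p$.

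Let $d=2$ and $\alpha>1+2/p$. Choose $a$ with $1<a<\alpha-2/p$, and put $u=r^a\cos2\varphi$ in polar coordinates. For $r>0$,
$$\det D^2u=-r^{2a-4}\big(a(a-1)(4-a)\cos^22\varphi+4(a-1)^2\sin^22\varphi\big)<0.$$
By homogeneity, the eigenvalues of $D^2u$ have opposite signs and uniformly comparable sizes. Since $a<2$ and $u=\pm r^a$ on the two axes, no polynomial touches $u$ at the origin. Hence $u\in S_\lambda(R^2)$ for some $\lambda$. By homogeneity again, the density given by Lemma 6.1 satisfies $\omega_{2,p}(f;\delta)\ge c\delta^{a+2/p}$ for small $\delta$. Thus (5.6) fails, and the proof is complete.

EXAMPLE. Even on the line, $\Lambda$ cannot be replaced by a function $\Lambda(h)\ge1$ tending to infinity as $h\to0$, however slowly.

Choose integers $n_i\ge1$ with $n_{i+1}\ge n_i+i$. Let $E_i$ be the set of $x$ whose binary digits in the places $n_i+1,\dots,n_i+i$ vanish. Almost every $x$ lies in finitely many $E_i$. Let $A$ be the set where this number is finite and even. Put $i(m)=\min\{i:n_i\ge m\}$. By the independence of digits, each of $A$ and its complement occupies at least the proportion $2^{-i(m)}$ of every dyadic interval of length $2^{-m}$. If the $n_i$ grow fast enough, then $2^{i(m)}\le C\min\{m,\Lambda(2^{2-m})\}$ for $m\ge2$.

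For $h=2^{2-m}$, take the leftmost dyadic interval of length $h/4$ in each of $[x-h,x-h/2]$ and $[x+h/2,x+h]$. Intersect both intervals with $A$ if $x\in A$, and with the complement otherwise. Let $Q_h(x,\cdot)$ be the mixture of the uniform densities on these two sets which has mean $x$. Then (2.3) holds, $\frac14\le\Sigma_h\le1$, and $Q_h\le C\Lambda(h)/h$.

Let $f=\chi1_A$ be a density, where $\chi$ is smooth, compactly supported, and a positive constant on $[0,1]$. Then $Q_hf=1_AQ_h\chi$, so $\|f-Q_hf\|_1=O(h^2)$. However, the first $L^1$-modulus of $f$ at $2^{-m}$ is at least $c2^{-i(m)}\ge c'/m$. By Marchaud's inequality, (5.6) with $p=1$ fails for every $\alpha>0$.

**7. Asymptotic orders of the density estimators.** Let $X_1,\dots,X_n$ be independent, with a common density $f$ on $R^d$. For each $n$ let $Q^{(n)}$ be a nonrandom $(h_n,\Lambda)$-regular kernel, where $h_n\le1$ and $h_n\to0$. The estimator is
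$$f_n(x)=\frac1n\sum_{j=1}^nQ^{(n)}(x,X_j).$$
For conservative kernels it is almost surely a density. In general it can be normalized to a density, which at most doubles its $L^1$-error. The size of the tails of $f$ is measured by
$$\Phi_f(s)=\int\min\{f,s\sqrt f\},\qquad s>0.$$

PROPOSITION 7.1. *Put $s_n=(nh_n^d)^{-1/2}$. With $C$ depending on $d$ and $\Lambda$ only,*
$$\|f-Q^{(n)}f\|_1\le E\|f-f_n\|_1\le C\big(\|f-Q^{(n)}f\|_1+\Phi_f(s_n)\big).\tag{7.2}$$
*Moreover, for each $f$ and all sufficiently large $n$,*
$$\Phi_f(s_n)\le C\big(E\|f-f_n\|_1+\omega_{2,1}(f;h_n)\big).\tag{7.3}$$

Proof. Write $h=h_n$, $m=Q^{(n)}f=Ef_n$ and $\phi(v)=\min\{v,s_n\sqrt v\}$. The first inequality in (7.2) is Jensen's. The function $\phi$ has Lipschitz constant 1, so
$$\Big|\int\phi(m)-\Phi_f(s_n)\Big|\le\|f-m\|_1.\tag{7.4}$$
For fixed $x$, the variable $\xi=Q^{(n)}(x,X_1)$ has mean $m(x)$ and takes values in $[0,b]$, where $b=\Lambda h^{-d}$. Hence
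$$E|f_n-m|\le\min\{2m,\sqrt{bm/n}\}\le C\phi(m),$$
and (7.2) follows.

For (7.3), let $V$ be the density proportional to $(1+|z|)^{-d-5/2}$, and let $g=V_h*f$ with $V_h=h^{-d}V(\cdot/h)$. Since $V$ is even and has a finite second moment,
$$\|f-g\|_1\le\tfrac12\int\omega_{2,1}(f;h|z|)V(z)\,dz\le C\omega_{2,1}(f;h).$$
As $W/V\to0$ at infinity, there is $\tau>0$ with $\min\{\tau,\Lambda W\}\le V/4$.

Let $x$ be a point with $g(x)\le2m(x)$. Then
$$E\,\xi1_{\{\xi\le\tau h^{-d}\}}\le g(x)/4\le m(x)/2,$$
and hence $E\xi^2\ge\tau h^{-d}m(x)/2$. The integrability of $f$ and (2.2) give $h^d\|m\|_\infty\to0$. Thus, for large $n$ and all such $x$, we have $\operatorname{Var}\xi\ge\tau h^{-d}m(x)/4$.

Put $S=n(f_n(x)-m(x))$ and $v=ES^2$. Then $ES^4\le3v^2+b^2v$. If $v>0$, Hölder's inequality gives
$$E|S|\ge v^{3/2}(ES^4)^{-1/2}\ge\tfrac12\min\{\sqrt v,v/b\}.$$
Consequently $E|f_n-m|\ge c\phi(m)$ on the set $\{g\le2m\}$. On its complement, $\phi(m)\le m\le g-m$. Therefore
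$$\int\phi(m)\le CE\|f_n-m\|_1+\|g-m\|_1.$$
Together with (7.4) and the first part of (7.2), this proves (7.3).

THEOREM 7.5. *Let $0<\alpha<2$ and $0<\beta\le1/(2\alpha+d)$. Let $n^\beta h_n$ stay between two positive constants, and let the kernels $Q^{(n)}$ be $(h_n,\Lambda)$-regular. Assume one of the following:*

1° *$d\le2$;*

2° *the kernels have fixed shape;*

3° *the kernels are conservative and $\alpha<1$.*

*Then, for every density $f$, the relation*
$$E\|f-f_n\|_1=O(n^{-\alpha\beta})\tag{7.6}$$
*holds if and only if*
$$\omega_{2,1}(f;\delta)=O(\delta^\alpha)\quad\text{and}\quad\Phi_f(s)=O\big(s^{2\alpha\beta/(1-\beta d)}\big)\qquad\text{as }\delta,s\to0.\tag{7.7}$$

Proof. The numbers $s_n$ are of exact order $n^{-(1-\beta d)/2}$. Hence (7.7) implies (7.6), by (7.2) and Theorem 2.6.

Conversely, assume (7.6). For $h\in H$ put $n=\lceil h^{-1/\beta}\rceil$ and $Q_h=Q^{(n)}$. The ratio $h_n/h$ stays between two positive constants, so $(Q_h)$ is a regular family. By (7.2) it satisfies (5.5) with $p=1$. Corollary 5.4 gives the first relation in (7.7). Then (7.3) gives the second relation along the sequence $s_n$. It holds for all small $s$ because $\Phi_f$ is nondecreasing.

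COROLLARY 7.8. *Let $0<\alpha<2$ and $h_n=n^{-1/(2\alpha+d)}$. If $d\le2$, then for all $(h_n,\Lambda)$-regular kernels and every density $f$,*
$$E\|f-f_n\|_1=O(n^{-\alpha/(2\alpha+d)})\iff\omega_{2,1}(f;\delta)=O(\delta^\alpha)\ \text{ and }\int\sqrt f<\infty.$$
*If $d\ge3$, then for every such $\alpha$ the implication from left to right fails for some regular kernels and some continuous density with compact support.*

Proof. Here the exponent of $s$ in (7.7) equals 1, and $\Phi_f(s)/s$ increases to $\int\sqrt f$ as $s\to0$. This gives the first statement. For the second, take the density and the kernels given by Lemmas 6.2 and 6.1 as in the proof of Theorem 6.3, and apply (7.2).

The integral $\int\sqrt f$ is familiar from the $L^1$-theory of convolution estimators [9]. Corollary 7.8 applies in particular to the untruncated spline estimator of order $r\ge2$ in [7]. It identifies all the densities, of bounded or unbounded support, on which that estimator attains the order $n^{-\alpha/(2\alpha+1)}$ with the above window.

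**8. Comments.** The kernels of Lemma 6.1 are not claimed to be conservative. For conservative families with $d\ge3$, the inverse theorem in $L^1$ holds for $\alpha<1$ by case (c). We do not know whether it holds for $1\le\alpha<2$. The saturation order $\alpha=2$ has not been considered here.

Lemma 6.2 also rules out interior estimates of any fixed positive order of smoothness in $L^1$ for nondivergence equations in three or more variables, once the ellipticity ratio is large. We claim no priority for this consequence. We recall, but have not been able to verify, an announcement by N. Q. Le, Q. Sun and H. V. Tran that $W^{1,1}$-estimates fail in three variables.
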